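# Convergence of iterative differentiation through the accelerated primal-dual scheme, with application to Total-Variation based hyperparameter selection

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A standard way to recover an unknown $x^\natural\in\mathbb R^N$ from a noisy observation $y=\Phi x^\natural+\zeta\in\mathbb R^P$, with $\Phi$ injective, is to compute

$$\widehat x(y;\Lambda)=\operatorname*{argmin}_{x\in\mathbb R^N}\ |y-\Phi x|^2+\sum_{i=1}^n\lambda_{l(i)}\,|D_ix| .\tag{1}$$

Here $|\cdot|$ is the Euclidean norm, the $D_i$ are matrices, and each of them is weighted by one of the hyperparameters $\Lambda=(\lambda_1,\dots,\lambda_L)\in(0,\infty)^L$. When $D_ix$ is the discrete gradient at pixel $i$, the penalty is the isotropic Total Variation (TV).

**Hyperparameter gradients.** Deledalle *et al.* [2] select $\Lambda$ by descending an estimate of the gradient of the risk, called SUGAR. Pascal, Vaiter, Pustelnik and Abry [1] extend this approach to correlated noise and apply it to texture segmentation. SUGAR involves the Jacobian $\partial_\Lambda\widehat x$ of the exact minimizer. Following an idea of [3], the procedure of [1] replaces this Jacobian by the result of differentiating, step by step, the accelerated primal-dual algorithm of Chambolle and Pock [4, Algorithm 2]. Convergence of a sequence of functions does not imply convergence of their derivatives, and [1] acknowledges that the substitution is partly heuristic.

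**Iterative differentiation.** The classical justification concerns smooth contractions [5]. Bolte, Pauwels and Vaiter [6] extend it to nonsmooth strict contractions, for which the derivatives converge at almost every parameter. They leave the non-contractive case as future work, and they show that the derivatives of an inertial method can diverge. Forward-backward methods, possibly accelerated, are treated in [7, 8, 9] near an isolated nondegenerate solution. For primal-dual methods, Bogensperger, Chambolle and Pock [10] require both the primal and the dual terms to be strongly convex, together with some smoothness. Beyond contractions, convergence is known for the Sinkhorn–Knopp algorithm [11]. The recent work [12] dispenses with uniqueness in adjoint formulas, but does not concern differentiated iterates.

**Obstructions for Total Variation.** None of these results covers the algorithm used in [1], for three reasons.

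- The dual solution is typically not unique once a flat zone contains a cycle of the pixel grid. Contraction thus fails on open sets of data.
- Even when a nondegenerate dual solution exists, the algorithm may select another one, at which the proximal operators are not differentiable.
- The primal step tends to zero and the dual step to infinity, so the scheme is not a small perturbation of a fixed iteration.

**Contributions and outline.** We prove that iterative differentiation of the accelerated scheme is correct for every tame problem with a strongly convex primal term. No contraction, smoothness, nondegeneracy or dual uniqueness is assumed.

Section 2 sets up the scheme and a comparison principle for its derivatives. Section 3 contains the main result, Theorem 1: the derivatives converge to the Jacobian of the solution outside a lower-dimensional set of parameters, which depends on the problem only. On that set they still converge in tangential directions. For semialgebraic problems the error after $k$ iterations is $O(k^{-1/2})$, whatever the dimension or the degree of degeneracy. Without tameness, convergence can fail at every parameter.

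Section 4 returns to (1). For every $\Lambda$ and almost every $y$, the error is $O(1/k)$, which is the accelerated rate of the iterates themselves and cannot be improved (Theorem 2). It follows that the gradient actually computed in [1] converges to SUGAR and is asymptotically unbiased (Theorem 3).

## 2 Iterative differentiation of the accelerated primal-dual scheme

**Notations.** The Clarke Jacobian of a locally Lipschitz map is the convex hull of the limits of its Jacobians at nearby points of differentiability. *Definable* refers to a fixed o-minimal structure on the real field [13]. The semialgebraic sets form such a structure, and so do the globally subanalytic sets; both are *polynomially bounded*. Larger structures also contain $\exp$ and $\log$. The letter $C$ denotes constants that do not depend on the iteration index.

### 2.1 Parametric problem

For $\omega$ in an open set $\Omega\subset\mathbb R^d$, consider

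$$\widehat x(\omega)=\operatorname*{argmin}_{x\in\mathbb R^N}\ g_\omega(x)+f_\omega(U_\omega x).\tag{2}$$

**Assumption 1 (Convexity).** The functions $g_\omega$ and $f_\omega$ are proper, convex and lower semicontinuous, and $g_\omega$ is $\mu$-strongly convex with $\mu>0$. For each $\omega$ there is at least one *dual solution*, that is, a vector $\widehat z$ with
$$-U_\omega^\top\widehat z\in\partial g_\omega(\widehat x),\qquad U_\omega\widehat x\in\partial f^*_\omega(\widehat z).$$

**Assumption 2 (Lipschitz building blocks).** The matrix $U_\omega$ is a $C^1$ function of $\omega$. For each $\tau>0$, the maps $(\omega,u)\mapsto\operatorname{prox}_{\tau g_\omega}(u)$ and $(\omega,u)\mapsto\operatorname{prox}_{\tau f_\omega^*}(u)$ are locally Lipschitz.

**Assumption 3 (Tameness).** The set $\Omega$ and the maps $(\omega,x)\mapsto g_\omega(x)$, $(\omega,u)\mapsto f_\omega(u)$ and $\omega\mapsto U_\omega$ are definable.

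### 2.2 Differentiated scheme

Fix $\omega$ and drop it from the notation. Steps are *admissible* if $0<\gamma\le\mu$, $\tau_0,\sigma_0>0$, and $c=\tau_0\sigma_0$ satisfies $c\|U\|^2<1$. They evolve according to
$$\theta_k=(1+2\gamma\tau_k)^{-1/2},\qquad\tau_{k+1}=\theta_k\tau_k,\qquad\sigma_k=c/\tau_k .$$
Starting from any $x_0,z_0$ and $w_0=x_0$, the scheme reads

$$\begin{aligned}
z_{k+1}&=\operatorname{prox}_{\sigma_kf^*}(z_k+\sigma_kUw_k),\\
x_{k+1}&=\operatorname{prox}_{\tau_kg}(x_k-\tau_kU^\top z_{k+1}),\\
w_{k+1}&=x_{k+1}+\theta_k(x_{k+1}-x_k).
\end{aligned}\tag{3}$$

Let $e\in\mathbb R^d$ be a direction and let $\dot U$ be the derivative of $U_\omega$ along $e$. Let $\mathsf F_k$ and $\mathsf G_k$ be *arbitrary* elements of the Clarke Jacobians, with respect to $(\omega,u)$, of the two proximal maps at the points where (3) evaluates them. Starting from any $\dot x_0,\dot z_0$ and $\dot w_0=\dot x_0$, the differentiated scheme reads

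$$\begin{aligned}
\dot z_{k+1}&=\mathsf F_k\big(e,\ \dot z_k+\sigma_k(U\dot w_k+\dot Uw_k)\big),\\
\dot x_{k+1}&=\mathsf G_k\big(e,\ \dot x_k-\tau_k(U^\top\dot z_{k+1}+\dot U^\top z_{k+1})\big),\\
\dot w_{k+1}&=\dot x_{k+1}+\theta_k(\dot x_{k+1}-\dot x_k).
\end{aligned}\tag{4}$$

*Remark 1.* Equations (3)–(4) are Algorithm 1 of [1], in which the steps are not differentiated either. The extrapolation line printed there starts from $x_k$ rather than $x_{k+1}$. We read this as a misprint and follow [4], from which the algorithm is taken.

### 2.3 Comparison with reference sequences

Set $r_0=0$ and

$$r_{k+1}=\frac{x_k-x_{k+1}}{\tau_k},\qquad s_{k+1}=\frac{z_k-z_{k+1}}{c}+U(r_{k+1}-r_k),\qquad \xi_{k+1}=\frac{x_{k+1}-\widehat x}{\tau_k}.\tag{5}$$

Then $w_k=x_{k+1}+\tau_k(r_{k+1}-r_k)$. Hence the proximal maps in (3) are evaluated at $x_{k+1}+\tau_ka_{k+1}$ and $z_{k+1}+\sigma_kb_{k+1}$, where

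$$a_k=r_k-U^\top z_k\in\partial g(x_k),\qquad b_k=Ux_k+\tau_{k-1}s_k\in\partial f^*(z_k).\tag{6}$$

The first proposition collects consequences of the energy estimate of [4].

**Proposition 1 (Iterates).** *Under Assumption 1, $\tau_k\asymp1/k$. The sequences $\xi_k$ and $z_k$ are bounded, and $r_k$, $s_k$, $z_{k+1}-z_k$ and $\xi_{k+1}-\xi_k$ are square summable. For every dual solution $\widehat z$,*
$$\sum_k\tau_k^{-1}\langle b_{k+1}-U\widehat x,\ z_{k+1}-\widehat z\rangle<\infty.\tag{7}$$
*All these bounds depend only on the steps and on upper bounds for $c\|U\|^2<1$, $|x_0-\widehat x|$, $|z_0|$ and $|\widehat z|$.*

Since the Jacobians $\mathsf F_k,\mathsf G_k$ need not converge, we compare (4) with a moving target.

**Definition 1.** A sequence $(\bar x_k,\bar z_k,\bar r_k,\bar s_k)$ is a *reference sequence from rank $k_0$* if, with
$$\bar a_k=\bar r_k-U^\top\bar z_k-\dot U^\top z_k,\qquad\bar b_k=U\bar x_k+\dot Ux_k+\tau_{k-1}\bar s_k,$$
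one has, for all $k\ge k_0$,
$$\bar x_{k+1}=\mathsf G_k(e,\bar x_{k+1}+\tau_k\bar a_{k+1}),\qquad\bar z_{k+1}=\mathsf F_k(e,\bar z_{k+1}+\sigma_k\bar b_{k+1}).\tag{8}$$

Condition (8) does not couple different indices, which makes reference sequences easy to construct. Given one of them and an arbitrary auxiliary sequence $\tilde x_k$, define $\dot r_k$ and $\tilde r_k$ from $\dot x$ and $\tilde x$ as in (5). The *defects* are

$$\begin{aligned}
\eta_k&=(\bar x_{k+1}-\tilde x_{k+1})/\tau_k,\qquad\qquad \alpha_k=\tilde r_{k+1}-\bar r_{k+1},\\
\beta_k&=(\bar z_k-\bar z_{k+1})/c+U(\tilde r_{k+1}-\tilde r_k)+\dot U(r_{k+1}-r_k)-\bar s_{k+1}.
\end{aligned}\tag{9}$$

**Proposition 2 (Comparison).** *Under Assumptions 1 and 2, the quantity*
$$\mathcal D_k=\frac{|\dot x_k-\tilde x_k|}{\tau_k}+|\dot r_k-\tilde r_k|+|\dot z_k-\bar z_k|$$
*satisfies, for $k\ge k_0$,*
$$\mathcal D_k\le C\Big[\mathcal D_{k_0}+\sum_{j=k_0}^{k-1}\big(|\alpha_j|+|\beta_j|\big)+\Big(\sum_{j=k_0}^{k-1}|\eta_j|^2\Big)^{1/2}\Big].\tag{10}$$
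*The constant depends only on the steps and on an upper bound for $c\|U\|^2<1$.*

*Proof.* Both propositions are proved in Appendix A. ∎

*Remark 2.* The weight $1/\tau_k\asymp k$ in $\mathcal D_k$ plays the role of contraction. The defects need not be summable: the primal error vanishes as soon as the right-hand side of (10) is $o(k)$.

## 3 Convergence of the derivatives

### 3.1 Tame problems

**Theorem 1.** *Under Assumptions 1 (Convexity), 2 (Lipschitz building blocks) and 3 (Tameness), $\Omega$ has a finite partition into definable $C^1$ manifolds, depending only on $(g,f,U)$, with the following properties. On each manifold $\mathcal M$ of the partition, $\widehat x$ is $C^1$. For $\omega\in\mathcal M$ and $e\in T_\omega\mathcal M$, let $\widehat x'$ be the derivative of $\widehat x|_{\mathcal M}$ at $\omega$ along $e$. Then, for all admissible steps, all initial values and all choices of $\mathsf F_k,\mathsf G_k$:*

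*(i) $\dot x_k\to\widehat x'$.*

*(ii) If the structure is polynomially bounded, in particular if the problem is semialgebraic, then*
$$|\dot x_k-\widehat x'|\le C\,k^{-1/2}.$$

*For fixed steps, both statements are uniform over bounded directions, bounded initial values, all choices of Jacobians, and all $\omega$ in a compact subset of $\mathcal M$ on which the steps are admissible.*

*Proof.* See Appendix B. ∎

The open manifolds of the partition cover $\Omega$ up to a set of dimension less than $d$. On them, the whole computed Jacobian converges to $\partial_\omega\widehat x$.

*Remark 3.* Suppose that $\widehat x$ is locally Lipschitz, and let $\omega(t)$ be an absolutely continuous path of parameters. For almost every $t$, the velocity $\omega'(t)$ is tangent to the manifold containing $\omega(t)$. Hence $\dot x_k$, computed with $e=\omega'(t)$, tends to $\frac{d}{dt}\widehat x(\omega(t))$ for almost every $t$, even if the path stays in the exceptional set. This is the chain rule underlying conservative Jacobians [15], obtained in [6] for contractions.

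### 3.2 Failure without tameness

**Proposition 3.** *There is a problem with $N=d=1$ that satisfies Assumptions 1 and 2, for which $\widehat x\equiv0$ and yet, with $x_0=1$ and $e=1$, the sequence $\dot x_k$ tends to $0$ for no value of $\omega$.*

*Proof.* Let $\varphi:\mathbb R\to[0,1]$ be smooth, supported in $(1,4)$ and equal to $1$ on $[2,3]$. Put $\epsilon=1/\|\varphi'\|_\infty$. Take $U=0$, $f=0$, $g_\omega(0)=0$ and
$$g_\omega'(x)=2x+\epsilon\sum_{j\ge1}4^{-j}\varphi(4^jx)\sin(4^j\omega).$$
The terms of the sum have disjoint supports. So $g'$ is jointly Lipschitz, $1\le g_\omega''\le3$ away from $0$, and $\widehat x\equiv0$.

The iterates are positive and satisfy $1+\tau_k\le x_k/x_{k+1}\le1+3\tau_k$. Let $K_j$ be the interval of indices $k$ for which $4^jx_{k+1}\in(1,4)$. Since $\tau_k\asymp1/k$, for large $j$ we have
$$\sum_{k\in K_j}\tau_k\le C,\qquad\sum_{k\in K_j}\tau_k\,\varphi(4^jx_{k+1})\ge1/C .$$
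For $k\in K_j$, the recursion (4) reads
$$\dot x_k-\dot x_{k+1}=\tau_k\big[g_\omega''(x_{k+1})\dot x_{k+1}+\epsilon\,\varphi(4^jx_{k+1})\cos(4^j\omega)\big].$$
If $\dot x_k\to0$, summing over $K_j$ gives $\cos(4^j\omega)\to0$. This is impossible, because $\cos4t\to1$ when $\cos t\to0$. ∎

## 4 Application to Total-Variation based texture segmentation

### 4.1 Reformulation in terms of Problem (2)

The segmentation functional of [1] has the form (1) with $L=2$. The unknown $x=(h,v)$ gathers the local regularity and the log-variance, $\Phi(h,v)=(jh+v)_{j_1\le j\le j_2}$, and each $D_i$ is the gradient of $h$ or of $v$ at one pixel. All results of this section hold for the general problem (1).

Take $\omega=(y,\Lambda)$ and
$$g(x)=|y-\Phi x|^2,\qquad U_i=\lambda_{l(i)}D_i,\qquad f(u)=\sum_i|u_i|,$$
where the $U_i$ are the row blocks of $U$. Then $f^*$ is the indicator function of a product $\mathcal B$ of unit balls. Assumptions 1–3 hold, with $\mu$ the smallest eigenvalue of $2\Phi^\top\Phi$.

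For $e=(\dot y,\dot\Lambda)$ we have $\dot U=\Theta U$, where $\Theta$ multiplies block $i$ by $\Theta_i=\dot\lambda_{l(i)}/\lambda_{l(i)}$. In particular,
$$\dot U(r_{k+1}-r_k)-\Theta s_{k+1}=\Theta(z_{k+1}-z_k)/c.\tag{11}$$

The matrix $\mathsf F_k$ does not act on $e$ and is block diagonal. Omitting the index $k+1$, its block $i$ equals

- $\mathrm{Id}$, if $|z_i|<1$;
- $\mathrm{Id}-t\,z_iz_i^\top$ for some $t\in[0,1]$, if $|z_i|=1$ and $b_i=0$;
- $(\mathrm{Id}-z_iz_i^\top)/(1+\sigma_k|b_i|)$, if $b_i\neq0$, in which case $z_i=b_i/|b_i|$.

The rule used in [1] corresponds to $t=0$. Whatever the rule, (8) holds as soon as, for all $i$,

$$\bar a=2\Phi^\top(\Phi\bar x-\dot y),\qquad\bar z_i\perp z_i\ \text{ if }|z_i|=1,\qquad\bar b_i-|b_i|\,\bar z_i\in\mathbb R\,b_i.\tag{12}$$

### 4.2 Uniform bound on the derivatives

**Proposition 4.** *Fix $\Lambda$ and admissible steps. If $z_0\in\mathcal B$, $\dot x_0=0$ and $\dot z_0=0$, then $|\dot x_k|\le C|e|$, with $C$ independent of $k$, $y$ and $x_0$.*

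*Proof.* Take $\bar x_k=\tilde x_k=0$, $\bar z_k=0$, $\bar r_k=\dot U^\top z_k-2\Phi^\top\dot y$ and $\bar s_k=\Theta s_k$. Then $\bar b_k=\Theta b_k$, so (12) holds from rank $0$. We have $\eta_k=0$ and $\mathcal D_0=0$. Since $z_k\in\mathcal B$, (11) gives $|\alpha_k|+|\beta_k|\le C|e|$. Proposition 2 yields $|\dot x_k|\le Ck\tau_k|e|$. ∎

*Remark 4.* Strong convexity shows that the solutions $\widehat x,\widehat x^\circ$ associated with $\Lambda,\Lambda^\circ$ satisfy
$$\mu|\widehat x-\widehat x^\circ|^2\le\sum_i|\lambda_{l(i)}-\lambda^\circ_{l(i)}|\,|D_i(\widehat x-\widehat x^\circ)|.$$
Thus $\widehat x$ is Lipschitz in $\Lambda$, uniformly in $y$. This is Assumption 5 of [1].

### 4.3 Accelerated rate

Let $I=\{i:D_i\widehat x=0\}$, let $J$ be its complement, and let $V=\ker U_I$.

**Assumption 4 (Transversality).** For every dual solution $z$, each vector of $V^\perp$ can be written $U_I^\top u$ with $u_i\perp z_i$ for all $i\in I$ such that $|z_i|=1$.

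This assumption allows a continuum of dual solutions, including degenerate ones. The next proposition is a Sard-type argument in the spirit of [20, 21].

**Proposition 5.** *For every $\Lambda$, Assumption 4 holds for almost every $y$. Where it holds, there is a smooth local family of primal-dual solutions $(\widehat x(\omega),\widehat z(\omega))$ with $\widehat x(\omega)\in V$ and $|\widehat z_i(\omega)|<1$ for all $i\in I$.*

**Theorem 2.** *Consider Problem (1) at a point $\omega=(y,\Lambda)$ satisfying Assumption 4 (Transversality). For every direction $e$, all admissible steps, all initial values and all choices of Clarke Jacobians, the sequence $\dot z_k$ is bounded and*
$$|\dot x_k-\partial_\omega\widehat x\;e|=O(1/k).$$

*Proof.* Both statements are proved in Appendix C. ∎

*Remark 5.* The theorem includes the limiting choice $\gamma=\mu$ made in [1], for which the rate is exact. Take $\Phi=D_1=1$, $\gamma=2$, $0<x_0<y-\lambda/2$, $z_0=1$ and zero initial derivatives. Then $z_k\equiv1$, and differentiation with respect to $\lambda$ gives
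$$\dot x_k-\partial_\lambda\widehat x=\tfrac12\prod_{j<k}(1+2\tau_j)^{-1}\asymp1/k .$$

### 4.4 The computed gradient of the risk

Let $\zeta\sim\mathcal N(0,\mathcal S)$ with $\mathcal S$ invertible, and let $\varepsilon\sim\mathcal N(0,\mathrm{Id})$ be independent of $\zeta$. Let $\Pi$ be an orthogonal projector, and set
$$\mathbf A=\Pi(\Phi^\top\Phi)^{-1}\Phi^\top,\qquad R(\Lambda)=\mathbb E\,|\Pi(\widehat x(y;\Lambda)-x^\natural)|^2 .$$
With $\mathcal J(y)=\partial_\Lambda\widehat x(y;\Lambda)$ and $\nu>0$, the generalized SUGAR of [1] is

$$G_\nu=2\,\mathcal J(y)^\top\mathbf A\big(\Phi\widehat x(y;\Lambda)-y\big)+\frac2\nu\big(\mathcal J(y+\nu\varepsilon)-\mathcal J(y)\big)^\top\mathbf A\mathcal S\varepsilon .$$

Let $G_\nu^{[K]}$ be the same expression with $\widehat x$ and $\mathcal J$ replaced by the output of $K$ iterations of (3)–(4). We use fixed admissible steps, fixed $x_0$ and $z_0\in\mathcal B$, zero initial derivatives, and a measurable choice of Jacobians.

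**Theorem 3.** *For every $\Lambda\in(0,\infty)^L$ and $\nu>0$, one has $|G_\nu^{[K]}-G_\nu|=O(1/K)$ almost surely, and $G_\nu^{[K]}\to G_\nu$ in $L^p$ for all $p<\infty$. Moreover, $R$ is differentiable at $\Lambda$ and*
$$\lim_{\nu\to0}\ \lim_{K\to\infty}\ \mathbb E\,G_\nu^{[K]}=\nabla R(\Lambda).$$

*Proof.* See Appendix D. ∎

## 5 Conclusion

Differentiating through the accelerated primal-dual scheme is asymptotically correct for tame problems, although the scheme is not a contraction and its dual limit may be degenerate. For Total-Variation penalized least squares, the derivatives generically converge at the accelerated rate $1/k$. This justifies the gradient used for hyperparameter selection in [1].

Some questions remain open. We do not know whether the exponent $1/2$ of Theorem 1 is optimal over all semialgebraic problems. The constants are not explicit and may deteriorate near the exceptional set. Finally, the results concern the gradient supplied to the outer quasi-Newton method, and not the convergence of that method.

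## Appendix A. Proof of Propositions 1 and 2

**Energy identity.** Since $c\|U\|^2<1$, the quadratic form
$$Q(\rho,Z)=|\rho|^2+|Z|^2/c-2\langle U\rho,Z\rangle$$
is at least $\kappa(|\rho|^2+|Z|^2)$ for some $\kappa>0$. For arbitrary sequences $X_k,Z_k$, put $\rho_0=0$ and

$$\begin{aligned}
\rho_{k+1}&=(X_k-X_{k+1})/\tau_k, & A_{k+1}&=\rho_{k+1}-U^\top Z_{k+1},\\
E_k&=|X_k|^2/\tau_k^2+Q(\rho_k,Z_k), & B_{k+1}&=UX_{k+1}+\tau_k\big[(Z_k-Z_{k+1})/c+U(\rho_{k+1}-\rho_k)\big].
\end{aligned}$$

Using $2\langle u-v,v\rangle=|u|^2-|v|^2-|u-v|^2$ and $\tau_{k+1}^{-2}=\tau_k^{-2}+2\gamma/\tau_k$, we get

$$E_k-E_{k+1}=Q(\rho_k,Z_k-Z_{k+1})+\frac2{\tau_k}\Big[\langle A_{k+1},X_{k+1}\rangle-\gamma|X_{k+1}|^2+\langle B_{k+1},Z_{k+1}\rangle\Big].\tag{13}$$

This is the computation of [4], written as an identity.

**Proof of Proposition 1.** The increments $\tau_{k+1}^{-1}-\tau_k^{-1}=2\gamma/(1+\sqrt{1+2\gamma\tau_k})$ lie between two positive constants, so $\tau_k\asymp1/k$.

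Take $X_k=x_k-\widehat x$ and $Z_k=z_k-\widehat z$. Then $\rho_k=r_k$, $A_k=a_k+U^\top\widehat z$ and $B_k=b_k-U\widehat x$. By (6) and monotonicity, both $\langle A_k,X_k\rangle-\gamma|X_k|^2$ and $\langle B_k,Z_k\rangle$ are nonnegative. Summing (13) bounds $E_k$, the series $\sum Q(r_k,z_k-z_{k+1})$, and the series (7). The remaining claims follow from (5) and from

$$r_{k+1}=\xi_k/\theta_{k-1}-\xi_{k+1},\qquad 1/\theta_{k-1}=1+\gamma\tau_{k-1}+O(\tau_{k-1}^2).\tag{14}$$
∎

**Proof of Proposition 2.** The map $p=\operatorname{prox}_{\tau_kg_\omega}$ satisfies $\langle p(u)-p(u'),u-u'\rangle\ge(1+\tau_k\mu)|p(u)-p(u')|^2$. The resulting inequality on Jacobians is a closed convex condition, so it passes to the Clarke Jacobian. The same applies to $f^*$, with modulus $0$. Therefore

$$u=\mathsf G_k(0,u+\tau_kv)\ \Rightarrow\ \langle u,v\rangle\ge\gamma|u|^2,\qquad u=\mathsf F_k(0,u+\sigma_kv)\ \Rightarrow\ \langle u,v\rangle\ge0.\tag{15}$$

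Put $\dot s_{k+1}=(\dot z_k-\dot z_{k+1})/c+U(\dot r_{k+1}-\dot r_k)+\dot U(r_{k+1}-r_k)$. The rewriting that led to (6) shows that $(\dot x,\dot z,\dot r,\dot s)$ is itself a reference sequence.

Let $X_k=\dot x_k-\tilde x_k$ and $Z_k=\dot z_k-\bar z_k$, so that $\sqrt{E_k}\asymp\mathcal D_k$. Subtract the two instances of (8) and apply (15). Omitting the index $k+1$ on $X,Z,A,B$, we obtain
$$\langle A+\alpha_k,\ X-\tau_k\eta_k\rangle\ge\gamma|X-\tau_k\eta_k|^2,\qquad\langle B+\tau_k\beta_k-\tau_kU\eta_k,\ Z\rangle\ge0 .$$
Add these inequalities and insert the result in (13). Since $A+U^\top Z=\rho_{k+1}$,
$$E_{k+1}+\kappa|\rho_k|^2\le E_k+\frac2{\tau_k}\langle\alpha_k+2\gamma\tau_k\eta_k,X\rangle+2\langle\beta_k,Z\rangle-2\langle\rho_{k+1}+\alpha_k,\eta_k\rangle .$$

Set $E_k'=E_k-\frac\kappa2|\rho_k|^2\in[E_k/2,E_k]$ and $\delta_k=|\alpha_k|+|\beta_k|+\tau_k|\eta_k|$. Young's inequality gives
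$$E'_{k+1}\le E'_k+C\delta_k\sqrt{E'_{k+1}}+\delta_k^2+C|\eta_k|^2 .$$
With sums over $k_0\le j<k$, the number $m=\max_{k_0\le j\le k}\sqrt{E'_j}$ thus satisfies
$$m^2\le E'_{k_0}+Cm\sum\delta_j+\Big(\sum\delta_j\Big)^2+C\sum|\eta_j|^2 .$$
Finally $\sum\tau_j|\eta_j|\le C(\sum|\eta_j|^2)^{1/2}$, and (10) follows. ∎

## Appendix B. Proof of Theorem 1

### B.1 Stratifications

A *stratification* is a finite partition into definable embedded $C^1$ manifolds. It is *compatible* with a set if that set is a union of strata. We write $T_q$ for the tangent space at $q$ to the stratum containing $q$. A family of subspaces $L_q$ is *lower semicontinuous* if, whenever $q_j\to q$, each vector of $L_q$ is a limit of vectors of $L_{q_j}$.

Besides cell decomposition, definable choice and the definable Sard theorem [13], we use three known results.

**(S1) Whitney's condition (a)** [13, 16]. Every definable set has a stratification for which $T_q$ is lower semicontinuous.

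**(S2) Thom's condition** [16]. Let $\tau$ be a coordinate function on $\mathbb R^n$. There is a stratification of $\mathbb R^n$, compatible with finitely many given definable sets, such that $\tau$ has constant rank on each stratum and $T_q\cap\ker d\tau$ is lower semicontinuous.

By Michael's selection theorem [19], every vector of $T_q\cap\ker d\tau$ is then the value at $q$ of a continuous section of this family.

**(S3) Lipschitz stratifications** ([18] for existence, [17, Proposition 1.5] for the extension property). In a polynomially bounded structure, every compact definable set $X$ has a stratification compatible with finitely many given definable subsets, with the following property. The unions $X^j$ of the strata of dimension at most $j$ are closed. If $X^{j-1}\subset Y\subset X^j$, every Lipschitz vector field on $Y$ that is tangent to the strata extends to such a field on $X^j$.

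In (S3), let $q$ lie in a stratum of dimension $j$. Prescribe any vector of $T_q$ at $q$ and $0$ on $X^{j-1}$, and extend this field successively to $X^j,X^{j+1},\dots$. Apply this with $X$ a closed cube, whose interior is identified with $\mathbb R^n$ by a smooth semialgebraic diffeomorphism. We obtain:

**(S3′)** There is a stratification of $\mathbb R^n$, compatible with finitely many given definable sets, such that every vector of $T_q$ is the value at $q$ of a locally Lipschitz field tangent to all strata.

### B.2 Tangent vectors give reference sequences

Using (S1), stratify the two graphs
$$\{(\omega,x,a):a\in\partial g_\omega(x)\},\qquad\{(\omega,z,b):b\in\partial f_\omega^*(z)\}.$$
The next lemma is a version of the projection formula of [14] that holds for all step sizes at once.

**Lemma 1.** *Let $(e,\bar x,\bar a)$ be tangent at $(\omega,x,a)$ to a stratum of the first graph. For every $\tau>0$ and every element $\mathsf G$ of the Clarke Jacobian of $p(\omega,u)=\operatorname{prox}_{\tau g_\omega}(u)$ at $(\omega,x+\tau a)$,*
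$$\bar x=\mathsf G(e,\bar x+\tau\bar a).$$
*The same holds for the second graph.*

*Proof.* By convexity we may assume that $\mathsf G=\lim Dp(\omega_j,u_j)$, where $(\omega_j,u_j)\to(\omega,x+\tau a)$. Put $x_j=p(\omega_j,u_j)$ and $a_j=(u_j-x_j)/\tau$. The points $(\omega_j,x_j,a_j)$ lie in the graph and tend to $(\omega,x,a)$. By (S1) they carry tangent vectors $(e_j,\bar x_j,\bar a_j)\to(e,\bar x,\bar a)$.

The identity $x=p(\omega,x+\tau a)$ holds on the whole graph. Differentiating it along a curve with velocity $(e_j,\bar x_j,\bar a_j)$ gives $\bar x_j=Dp(\omega_j,u_j)(e_j,\bar x_j+\tau\bar a_j)$. Let $j\to\infty$. ∎

Choose a definable dual solution $\widehat z(\omega)$, and decompose $\Omega$ into $C^1$ cells on which $\widehat x$ and $\widehat z$ are $C^1$. It suffices to prove the theorem on each cell of dimension $m$, after removing a relatively closed definable subset $\mathcal E$ of dimension less than $m$. Indeed, $\mathcal E$ can then be decomposed into cells in turn, and the process terminates. Fix a cell, and identify it with $\mathbb R^m$ by a definable $C^1$ diffeomorphism.

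For strata $S$ and $S'$ of the two graphs, let $\Gamma_{S,S'}$ be the set of $(\omega,u,z,r,t)$, with $\omega\in\mathbb R^m$, such that

$$\big(\omega,\ \widehat x(\omega)+u,\ r-U_\omega^\top z\big)\in S,\qquad\big(\omega,\ z,\ U_\omega(\widehat x(\omega)+u)+t\big)\in S'.\tag{16}$$

Define $p_k=(x_k-\widehat x,\ z_k,\ r_k,\ \tau_{k-1}s_k)$. By (6), the point $(\omega,p_k)$ belongs to one of these sets. Suppose that, for each $k$ considered, $(e,v^u,v^z,v^r,v^t)$ is the velocity at $(\omega,p_k)$ of a $C^1$ curve in that set. Differentiating (16) along the curve and applying Lemma 1 shows that

$$\bar x_k=\widehat x'+v^u,\qquad\bar z_k=v^z,\qquad\bar r_k=v^r,\qquad\bar s_k=v^t/\tau_{k-1}\tag{17}$$

is a reference sequence. It remains to choose these velocities so that the defects are small.

From now on, $\omega$ ranges over a compact subset of $\mathbb R^m\setminus\mathcal E$, and $e$ and the initial values range over bounded sets. The bounds of Proposition 1 are then uniform. For fixed $k$, so are the bounds on $\dot x_k$ and $\dot z_k$, because Clarke Jacobians are locally bounded.

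### B.3 Polynomially bounded structures

Apply (S3′) compatibly with all the sets $\Gamma_{S,S'}$ and with the subspaces $\{u=0\}$, $\{r=0\}$ and $\{t=0\}$. Let $\mathcal E$ be the closure of the set of critical values of the projection $(\omega,p)\mapsto\omega$ restricted to the strata. By Sard's theorem, $\dim\mathcal E<m$.

Let $q=(\omega,p)$ with $\omega\notin\mathcal E$. The space $T_q$ projects onto $\mathbb R^m$. Hence there are $m$ locally Lipschitz tangent fields, forming a matrix with row blocks $W^\omega$ and $W^p$, such that $W^\omega(q)=\mathrm{Id}$. Near $q$, the field $(e,\,W^p(W^\omega)^{-1}e)$ is tangent to the strata. A smooth partition of unity glues these local fields. We obtain a locally Lipschitz map $v(\omega,p)$, linear in $e$ and defined for all $\omega\notin\mathcal E$ and all $p$, such that $(e,v)$ is tangent to the strata.

Tangency forces $v^u=0$ on $\{u=0\}$, $v^r=0$ on $\{r=0\}$, and $v^t=0$ on $\{t=0\}$. On bounded sets, the Lipschitz property then gives
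$$|v^u|\le C|u|,\qquad|v^r|\le C|r|,\qquad|v^t|\le C|t| .$$

Use $v(\omega,p_k)$ in (17), and take $\tilde x_k=\widehat x'$. Then $|\eta_k|\le C|\xi_{k+1}|\le C$, and
$$|\alpha_k|+|\beta_k|\le C\big(|r_k|+|r_{k+1}|+|s_{k+1}|+|p_{k+1}-p_k|\big).$$
The right-hand side is square summable by Proposition 1. By (10) and the Cauchy–Schwarz inequality, $\mathcal D_k\le C\sqrt k$. Therefore
$$|\dot x_k-\widehat x'|\le C\tau_k\sqrt k\le Ck^{-1/2},$$
which proves (ii), and also (i) in this case.

### B.4 General o-minimal structures

Lipschitz stratifications need not exist in this setting, so we rescale by the step size. Introduce the variables $(\omega,\tau,\xi,z,r,s)$. Apply (S2) compatibly with $\{\tau=0\}$, with $\{r=0,\ s=0\}$, and with the sets
$$\big\{\tau>0,\ (\omega,\tau\xi,z,r,\tau s)\in\Gamma_{S,S'}\big\}.$$
Let $\mathcal E$ be the closure of the set of critical values of the projection to $\omega$, restricted to the strata contained in $\{\tau=0\}$. Again $\dim\mathcal E<m$.

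If $\tau=0$ and $\omega\notin\mathcal E$, then $T_q\cap\ker d\tau=T_q$ projects onto $\mathbb R^m$. We repeat the gluing of Section B.3 with continuous sections. This gives a continuous map $v=(v^\xi,v^z,v^r,v^s)$, linear in $e$, on an open neighbourhood of $\{\tau=0,\ \omega\notin\mathcal E\}$, such that $(e,0,v)\in T_q$. In particular, $v^r$ and $v^s$ vanish on $\{r=0,\ s=0\}$.

Let $q_k=(\omega,\tau_{k-1},\xi_k,z_k,r_k,s_k)$. By Proposition 1, from a fixed rank on, these points and their projections on $\{r=0,\ s=0\}$ stay in a compact subset of the neighbourhood. Since the $\tau$-component of the field vanishes, (17) becomes
$$\bar x_k=\widehat x'+\tau_{k-1}v^\xi(q_k),\qquad(\bar z_k,\bar r_k,\bar s_k)=(v^z,v^r,v^s)(q_k).$$
Take $\tilde x_k=\bar x_k$. Then $\eta_k=0$ and $\tilde r_{k+1}=v^\xi(q_k)/\theta_{k-1}-v^\xi(q_{k+1})$.

Fix $\epsilon>0$. By uniform continuity, $|v(q)-v(q')|\le\epsilon+C_\epsilon|q-q'|$ on the compact set. Inserting this in (9) gives
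$$|\alpha_k|+|\beta_k|\le C\epsilon+C_\epsilon\big(\tau_k+|r_k|+|r_{k+1}|+|s_{k+1}|+|q_{k+1}-q_k|+|q_k-q_{k-1}|\big),$$
with $C$ independent of $\epsilon$. The bracket is square summable, so (10) yields $\mathcal D_k\le C\epsilon k+C_\epsilon\sqrt k$. Hence
$$|\dot x_k-\widehat x'|\le C\epsilon+C_\epsilon k^{-1/2}.$$
Since $\epsilon$ is arbitrary, (i) follows. ∎

## Appendix C. Proof of Proposition 5 and Theorem 2

For $i\in J$, put $\widehat b_i=U_i\widehat x$. Every dual solution has block $i$ equal to $\widehat z_i=\widehat b_i/|\widehat b_i|$. Define
$$N_i=\frac{\mathrm{Id}-\widehat z_i\widehat z_i^\top}{|\widehat b_i|},\qquad H=2\Phi^\top\Phi+\sum_{i\in J}U_i^\top N_iU_i\succeq\mu\,\mathrm{Id}.$$

### C.1 Proof of Proposition 5

Fix $\Lambda$. For arbitrary index sets $I'\subset I$, consider the smooth map
$$\Psi_{I,I'}(x,z_I)=2\Phi^\top\Phi x+\sum_{i\notin I}U_i^\top\frac{U_ix}{|U_ix|}+U_I^\top z_I .$$
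Its domain is the manifold on which $U_ix=0$ exactly for $i\in I$, $|z_i|=1$ for $i\in I'$, and $|z_i|<1$ for $i\in I\setminus I'$. The primal-dual solutions are exactly the solutions of the equations $\Psi_{I,I'}=2\Phi^\top y$.

The matrix $\Phi^\top$ is onto. By Sard's theorem, $2\Phi^\top y$ is therefore a regular value of all these maps for almost every $y$. For such $y$ and any dual solution, every $w\in V^\perp$ can be written $w=Hv+U_I^\top u$, with $v\in V$ and $u_i\perp z_i$ for $i\in I'$. Taking the inner product with $v$ gives $\langle Hv,v\rangle=0$, so $v=0$. This is Assumption 4.

Now suppose that Assumption 4 holds. Take a dual solution $z$, and apply the assumption to the vector $U_I^\top z_I\in V^\perp$ to obtain $u$. For small $t>0$, replacing $z_I$ by $(1-t)z_I+tu$ gives a dual solution $\widehat z$ with $|\widehat z_i|<1$ for all $i\in I$.

Since $HV+V^\perp=\mathbb R^N$, the map $\Psi_{I,\emptyset}$ is a submersion at $(\widehat x,\widehat z_I)$. It depends smoothly on $\Lambda$, and its domain does not depend on $\Lambda$. The implicit function theorem gives the required local family. ∎

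### C.2 Proof of Theorem 2

Let $(\widehat x',\widehat z')$ be the derivative of this local family along $e$. Then

$$\widehat x'\in V,\qquad\widehat z_i'=N_iU_i\widehat x'\quad(i\in J),\qquad2\Phi^\top(\Phi\widehat x'-\dot y)+U^\top\widehat z'+\dot U^\top\widehat z=0.\tag{18}$$

Write $u_k\simeq v_k$ when $\sum_k|u_k-v_k|<\infty$. All statements below concern large $k$. A product of two square summable sequences is summable. Hence, by Proposition 1,
$$\tau_ks_{k+1}\simeq0,\qquad\tau_k\xi_{k+1}\simeq\tau_{k-1}\xi_k.\tag{19}$$

**Step 1. The sequences $\xi_k$ and $z_k$ have summable increments.**

Each block contributes a nonnegative term to (7). For $i\in I$, this term is at least $(1-|\widehat z_i|)\,|b_{i,k+1}|/\tau_k$. Therefore
$$b_{I,k+1}/\tau_k=U_I\xi_{k+1}+(z_{I,k}-z_{I,k+1})/c+U_I(r_{k+1}-r_k)\simeq0.\tag{20}$$
For $i\in J$, we have $b_{i,k+1}=\widehat b_i+\tau_k(U_i\xi_{k+1}+s_{i,k+1})$ and $z_i=b_i/|b_i|$. A Taylor expansion gives
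$$z_{i,k+1}\simeq\widehat z_i+\tau_kN_iU_i\xi_{k+1}.\tag{21}$$
From (14), and from (6) combined with (21), we get two expressions for $r_{k+1}$:
$$\xi_k-\xi_{k+1}+\gamma\tau_k\xi_{k+1}\ \simeq\ r_{k+1}\ \simeq\ U_I^\top(z_{I,k+1}-\widehat z_I)+\tau_kH\xi_{k+1}.\tag{22}$$

Taking increments in (22) and using (19),
$$-(\xi_{k+1}-2\xi_k+\xi_{k-1})\simeq r_{k+1}-r_k\simeq U_I^\top(z_{I,k+1}-z_{I,k}).$$
Together with (20), this yields
$$z_{I,k+1}-z_{I,k}\simeq c\,U_I(2\xi_k-\xi_{k-1}),\qquad\xi_{k+1}\simeq(\mathrm{Id}-c\,U_I^\top U_I)(2\xi_k-\xi_{k-1}).$$
On $V^\perp$, the eigenvalues $a$ of $c\,U_I^\top U_I$ lie in $(0,1)$. The roots of $t^2-2(1-a)t+(1-a)$ have modulus $\sqrt{1-a}<1$. A stable linear recursion with summable forcing has a summable solution. Hence $P_{V^\perp}\xi_k\simeq0$, and therefore $z_{I,k+1}\simeq z_{I,k}$.

On $V$, define $H_0=P_V(H-\gamma\,\mathrm{Id})|_V\succeq0$. Projecting (22) gives
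$$P_V\xi_k\simeq(\mathrm{Id}+\tau_kH_0)P_V\xi_{k+1}.$$
Let $u_k$ be the coordinate of $\xi_k$ along an eigenvector of $H_0$ with eigenvalue $a\ge0$. Then $a\tau_k|u_{k+1}|\simeq|u_k|-|u_{k+1}|$, and the right-hand side telescopes. Consequently
$$\tau_kH_0P_V\xi_{k+1}\simeq0,\qquad\xi_{k+1}\simeq\xi_k .$$
Since $2\Phi^\top\Phi\succeq\gamma\,\mathrm{Id}$,
$$\ker H_0\subset\ker(N_iU_i)\qquad(i\in J).\tag{23}$$
So $|N_iU_iv|\le C|H_0v|$ on $V$, and (21) gives $z_{J,k}\simeq\widehat z_J$.

In particular $z_k$ converges. Its limit $z_\infty$ is a dual solution by (6), possibly different from $\widehat z$. Let $I'=\{i\in I:|z_{\infty,i}|=1\}$.

**Step 2. Construction of the reference sequence.**

Define a linear map $T:\mathbb R^N\to V$ by
$$T\xi=P_V\sum_{i\in J}\frac{\langle\widehat z_i,U_i\xi\rangle}{|\widehat b_i|}\,U_i^\top\widehat z_i'.$$
By (18) and (23), the range of $T$ is orthogonal to $\ker H_0$. We may thus set $\chi_k=H_0^{+}T\xi_k\in V$, where $H_0^+$ is the pseudo-inverse, so that $H_0\chi_k=T\xi_k$. This sequence has summable increments. Put
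$$\bar x_k=\tilde x_k=\widehat x'+\tau_{k-1}\chi_k\in V,\qquad\bar a_k=2\Phi^\top(\Phi\bar x_k-\dot y).$$

For $i\in J$, put
$$\bar z_{i,k}=\frac{(\mathrm{Id}-z_{i,k}z_{i,k}^\top)\,U_i\bar x_k}{|b_{i,k}|},\qquad\bar s_{i,k}=\Theta_is_{i,k}.$$
Using $z_{J,k}\simeq\widehat z_J$ and expanding $1/|b_{i,k+1}|$, we find
$$\bar z_{i,k+1}\simeq\widehat z_i'+\tau_k\Big(N_iU_i\chi_{k+1}-\frac{\langle\widehat z_i,U_i\xi_{k+1}\rangle}{|\widehat b_i|}\,\widehat z_i'\Big).\tag{24}$$

For the blocks in $I$, let $\bar z_{I,k}$ be the least-norm solution $u$ of
$$U_I^\top u=-P_{V^\perp}\big(\bar a_k+\dot U^\top z_k+U_J^\top\bar z_{J,k}\big),\qquad\langle u_i,z_{i,k}\rangle=0\quad(i\in I').$$
By Assumption 4, the operator of this system is onto $V^\perp\times\mathbb R^{I'}$ when $z_k$ is replaced by $z_\infty$. It therefore remains onto near $z_\infty$, with a smooth pseudo-inverse. Both $z_k$ and the right-hand side have summable increments, hence so does $\bar z_k$. Finally, put
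$$\bar s_{i,k}=\Theta_is_{i,k}+\frac{|b_{i,k}|}{\tau_{k-1}}\,\bar z_{i,k}\quad(i\in I),\qquad\bar r_k=\bar a_k+U^\top\bar z_k+\dot U^\top z_k .$$

With these choices, $\bar b_i=U_i\bar x+\Theta_ib_i$ for $i\in J$, and $\bar b_i=\Theta_ib_i+|b_i|\bar z_i$ for $i\in I$. Moreover $|z_{i,k}|<1$ for $i\in I\setminus I'$. Hence (12) holds, and we have a reference sequence.

**Step 3. The defects are summable.**

Here $\eta_k=0$, and
$$\tilde r_{k+1}=\chi_k/\theta_{k-1}-\chi_{k+1}\simeq\gamma\tau_k\chi_{k+1}.$$
By construction, $\bar r_k\in V$. Subtract the last identity of (18) from the definition of $\bar r_{k+1}$, and project on $V$. The blocks in $I$ disappear, because $P_VU_I^\top=P_V\dot U_I^\top=0$. With (24) and $z_{J,k}\simeq\widehat z_J$, we obtain
$$\bar r_{k+1}\simeq\tau_k\big(P_VH\chi_{k+1}-T\xi_{k+1}\big)=\gamma\tau_k\chi_{k+1}.$$
Thus $\alpha_k\simeq0$.

Next, $\bar s_{k+1}\simeq\Theta s_{k+1}$ by (20), and the sequences $z_k$, $\bar z_k$ and $\tilde r_k$ have summable increments. By (9) and (11), $\beta_k\simeq0$.

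Proposition 2 shows that $\mathcal D_k$ is bounded. Hence $\dot z_k$ is bounded and $|\dot x_k-\widehat x'|\le C\tau_k$. ∎

## Appendix D. Proof of Theorem 3

Both $y$ and $y+\nu\varepsilon$ have densities, so both satisfy Assumption 4 almost surely. Theorem 2 and Proposition 1 then give the almost sure rate.

By Proposition 4, the computed Jacobians and their limit $\mathcal J$ are bounded by a deterministic constant. By (13), and since $|\widehat x|\le C|y|$ and $\widehat z\in\mathcal B$, we have $|x_K|\le C(1+|y|)$. Dominated convergence gives the convergence in $L^p$. In particular $\mathbb E\,G_\nu^{[K]}\to\mathbb E\,G_\nu$.

For almost every $y$, the map $\widehat x(y;\cdot)$ is differentiable at $\Lambda$. By Remark 4 and dominated convergence, $R$ is differentiable at $\Lambda$, with
$$\nabla R(\Lambda)=2\,\mathbb E\big[\mathcal J(y)^\top\Pi(\widehat x-x^\natural)\big].$$
Since $\mathbf A\Phi=\Pi$, the first term of $G_\nu$ has expectation $\nabla R(\Lambda)-2\,\mathbb E[\mathcal J(y)^\top\mathbf A\zeta]$.

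In the second term, the part involving $\mathcal J(y)$ has mean zero by independence. Put $\zeta_\nu=\zeta+\nu\varepsilon$. Then $\mathbb E[\varepsilon\mid\zeta_\nu]=\nu(\mathcal S+\nu^2\mathrm{Id})^{-1}\zeta_\nu$, so the second term has expectation
$$2\,\mathbb E\big[\mathcal J(\Phi x^\natural+\zeta_\nu)^\top\mathbf A\mathcal S(\mathcal S+\nu^2\mathrm{Id})^{-1}\zeta_\nu\big].$$
The function $\mathcal J$ is bounded, and the density of $\zeta_\nu$ converges to that of $\zeta$ under a common Gaussian bound. As $\nu\to0$, this expectation therefore tends to $2\,\mathbb E[\mathcal J(y)^\top\mathbf A\zeta]$. Adding the two terms completes the proof. ∎
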